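# Computing the Best Subset for AIC and Its Modifications in High-Dimensional Multivariate Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variable selection by AIC, C$_p$ or their bias-corrected versions requires a minimum over $2^k$ models. We ask when this minimum can be computed in a regression with $p$ responses, $k$ explanatory variables and sample size $n$, where $p/n$ stays away from 0 and 1. For orthogonal designs AIC is submodular, and so can be minimized in polynomial time for all data. For the same designs, minimizing the corrected, modified or high-dimensional AIC is NP-hard. Under normal errors the difficulty sets in at $k=n^{1/3}$. If $k=o(n^{1/3})$ and the squared partial correlations of the design are $O(1/n)$, a polynomial algorithm returns a certified global minimizer of any of the four AIC-type criteria with probability tending to 1, uniformly over all regression coefficients and covariance matrices. If $k\sim n^\gamma$ with $1/3<\gamma<1/2$ and the design is orthogonal, the three corrected criteria can be minimized to within $O(k^2)$. Unless NP = RP, no polynomial algorithm improves this to $k^{2-\eta}$, $\eta>0$, with probability $1/2$ for all coefficient matrices of bounded standardized noncentrality.

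*AMS 2000 subject classification*: primary 62H12; secondary 62J05, 68Q17

*Key Words and Phrases*: AIC, Computational threshold, High-dimensional criteria, Modified criteria, Multivariate linear regression, Submodularity.

## 1. Introduction

Let $\mathbf Y:n\times p$ be a matrix of responses and $\mathbf X:n\times k$ a design matrix of rank $k$, where $n-p-k-1>0$. The full model is
$$\mathbf Y\sim \mathrm N_{n\times p}(\mathbf X\boldsymbol\Theta,\boldsymbol\Sigma\otimes\mathbf I_n).\tag{1.1}$$
Every subset $j$ of $\omega=\{1,\dots,k\}$ is a candidate model. Write $k_j$ for its size, $\mathbf P_j$ for the projection onto the corresponding columns $\mathbf X_j$, and $n\hat{\boldsymbol\Sigma}_j=\mathbf Y'(\mathbf I_n-\mathbf P_j)\mathbf Y$. We put $m=n-k$ and always assume that $\hat{\boldsymbol\Sigma}_\omega$ is nonsingular. The criteria of Akaike (1973) and Mallows (1973) are
$$\mathrm{AIC}(j)=n\log|\hat{\boldsymbol\Sigma}_j|+np(\log2\pi+1)+2k_jp+p(p+1),$$
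$$\mathrm C_p(j)=m\,\mathrm{tr}\,\hat{\boldsymbol\Sigma}_\omega^{-1}\hat{\boldsymbol\Sigma}_j+2pk_j .$$
Their bias-corrected versions include CAIC (Bedrick and Tsai, 1994), and MAIC and MC$_p$ (Fujikoshi and Satoh, 1997). Fujikoshi, Sakurai and Yanagihara (2014), cited below as FSY, added the high-dimensional version HAIC. For fixed $k$ and $p/n\to c\in(0,1)$, they gave conditions under which the minimizer of each of these six criteria is the true model with probability tending to 1.

When $k$ is large the minimizer cannot be found by enumeration. For general designs, subset selection is NP-hard already for $p=1$ (Natarajan, 1995). One remedy is to use a cheaper rule and prove that it finds the true model when the signals are strong enough. Examples are the kick-one-out methods (Nishii, Bai and Krishnaiah, 1988; Bai, Fujikoshi and Hu, 2018) and, for $p=1$, the algorithm of Zhu et al. (2020). Another remedy is mixed-integer optimization, which treats AIC and CAIC for $p=1$ without a polynomial time bound (Gómez and Prokopyev, 2021). These results do not say whether the minimizers studied by FSY can themselves be computed, without conditions on the signals.

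In this paper we show that the answer depends on the bias correction and on the size of $k$ relative to $n^{1/3}$. Table 1 summarizes the results for orthogonal designs. The positive result for normal data also covers nearly orthogonal designs.

Table 1: Minimization for orthogonal designs when $p/n\to c\in(0,1)$

| Data | C$_p$, MC$_p$ | AIC | CAIC, MAIC, HAIC |
|---|---|---|---|
| Arbitrary | thresholding | polynomial | NP-hard |
| (1.1), worst $\boldsymbol\Theta$, $k=o(n^{1/3})$ | thresholding | polynomial | polynomial, with probability $\to1$ |
| (1.1), worst $\boldsymbol\Theta$, $k\sim n^\gamma$, $\frac13<\gamma<\frac12$ | thresholding | polynomial | hard unless NP = RP |

Several of our tools are known. Submodularity of log-determinants is classical, and Bach (2013, Section 6.7) uses it to write a univariate selection criterion as a difference of two submodular functions. Scanning linear penalties to handle a size constraint appears in Nagano, Kawahara and Aihara (2011). The use of noise to remove worst-case instances is the idea of smoothed analysis (Spielman and Teng, 2004). Encoding a graph in principal minors goes back at least to Ko, Lee and Queyranne (1995). To our knowledge, the separation of AIC from its corrections and the threshold $n^{1/3}$ are new.

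## 2. Minimization of AIC and C$_p$ for Orthogonal Designs

We index a model by the set $D=\omega\setminus j$ of deleted variables and put $r=|D|$. Let
$$\mathbf G=(\mathbf X'\mathbf X)^{-1},\quad \mathbf Z=\mathbf G^{1/2}\mathbf X'\mathbf Y,\quad \mathbf S=n\hat{\boldsymbol\Sigma}_\omega,\quad \mathbf H=(h_{ii'})=\mathbf Z\mathbf S^{-1}\mathbf Z',\quad \mathbf A=\mathbf I_k+\mathbf H.$$
Let $\mathcal V_D$ be the span of the columns of $\mathbf G^{1/2}$ indexed by $D$. Take a matrix $\mathbf Q$ whose columns are an orthonormal basis of $\mathcal V_D$, and put
$$\mathbf A_D=\mathbf Q'\mathbf A\mathbf Q,\qquad t_l=t_l(D)=\mathrm{tr}\,\mathbf A_D^{-l}\quad(l=1,2).$$
When $\mathbf X'\mathbf X$ is diagonal, $\mathbf A_D$ is simply a principal submatrix. Since $\mathbf Y'(\mathbf P_\omega-\mathbf P_j)\mathbf Y=\mathbf Z'\mathbf Q\mathbf Q'\mathbf Z$, the roots other than 1 of $\hat{\boldsymbol\Sigma}_\omega^{-1}\hat{\boldsymbol\Sigma}_j$ and of $\mathbf A_D$ coincide.

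With $\mathbf L_j=(1+r/m)\hat{\boldsymbol\Sigma}_\omega\hat{\boldsymbol\Sigma}_j^{-1}$, the corrected criteria in FSY are
$$\begin{aligned}
\mathrm{MC}_p&=\mathrm C_p-(p+1)\,\mathrm{tr}\,\hat{\boldsymbol\Sigma}_\omega^{-1}(\hat{\boldsymbol\Sigma}_j-\hat{\boldsymbol\Sigma}_\omega),\\
\mathrm{CAIC}&=n\log|\hat{\boldsymbol\Sigma}_j|+np\log2\pi+\frac{np(n+k_j)}{n-k_j-p-1},\\
\mathrm{MAIC}&=\mathrm{CAIC}+2k_j\mathrm{tr}(\mathbf L_j-\mathbf I_p)-\{\mathrm{tr}(\mathbf L_j-\mathbf I_p)\}^2-\mathrm{tr}(\mathbf L_j-\mathbf I_p)^2,\\
\mathrm{HAIC}&=\mathrm{CAIC}+\frac{n}{n-k_j-p-1}\Big\{\frac{2(k+1)t_1}{a_1}-\frac{t_1^2+t_2}{a_2}-r(2k_j+r+1)\Big\},
\end{aligned}$$
where
$$a_1=\frac{m-p}{m},\qquad a_2=\frac{a_1[\{m^2-(p-1)m-2\}(r+1)+p]}{(r+1)(m-1)(m+2)}.$$
For each of the four AIC-type criteria IC we can therefore write
$$f(D):=\frac1n\{\mathrm{IC}(\omega\setminus D)-\mathrm{IC}(\omega)\}=\log|\mathbf A_D|+g(r)+\frac1nR(D).\tag{2.1}$$
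For AIC, $g(r)=-2pr/n$ and $R=0$. For the other three, $R=\mathrm{IC}-\mathrm{CAIC}$ and
$$g(r)=p(2n-p-1)\Big\{\frac1{m-p-1+r}-\frac1{m-p-1}\Big\}.\tag{2.2}$$

For a set function $F$ and $i\notin D$, put $\nabla_iF(D)=F(D\cup\{i\})-F(D)$. The function is *submodular* if $\nabla_i\nabla_{i'}F(D)\le0$ for all $D$ and all distinct $i,i'\notin D$. Equivalently, $F(D\cap D')+F(D\cup D')\le F(D)+F(D')$ for all $D,D'$. Such a function has a smallest minimizer, which can be found with a number of function evaluations and arithmetic operations polynomial in $k$ (Schrijver, 2000; Iwata, Fleischer and Fujishige, 2001). We call this computation a *submodular minimization*.

We use the following assumptions.

A1 (The dimension): $c_0\le p/n\le1-c_0$ for a constant $c_0>0$, and $n\ge n_0$, where $n_0$ is sufficiently large in terms of $c_0$.

A2 (The design): $\mathbf X'\mathbf X$ is diagonal.

**Theorem 2.1.** *Under* A2, *the following hold for all data.*

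(1) C$_p$ *is minimized by deleting the variables with $mh_{ii}<2p$, and* MC$_p$ *by deleting those with $(m-p-1)h_{ii}<2p$.*

(2) AIC *is submodular, so one submodular minimization finds its best subset.*

(3) *If also* A1 *holds and $k\le\sqrt n$, one submodular minimization finds a model whose* CAIC, MAIC *and* HAIC *are within $Ck^2$ of their minima, where $C$ depends only on $c_0$.*

For $p=1$ and an orthogonal design, AIC and CAIC are minimized by ranking the variables according to $h_{ii}$. This fails with several responses. For example, take $p/n=1/2$ and
$$\mathbf A=\begin{pmatrix}4&3&0\\3&4&0\\0&0&3\end{pmatrix}.$$
Every single deletion increases AIC, so kick-one-out and backward elimination keep the full model. The minimum is $f(\{1,2\})=\log7-2<0$. The best model thus keeps only the variable that is individually least significant.

## 3. Minimization of AIC and Its Modifications for Normal Data

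The function (2.2) is strictly convex, so the corrected criteria need not be submodular. We subtract a quadratic in $|D|$ and try every possible position of its vertex.

**Algorithm.** Fix $\tau>0$. For $d=0,\dots,k$, compute the smallest minimizer $D_d$ of
$$F_d(D)=f(D)-\frac\tau2(|D|-d)^2.$$
If $|D_d|=d$ for some $d$, return $\omega\setminus D_d$. Otherwise report failure.

We measure the departure from A2 by
$$\tau_X=\max\{-\log(1-\rho^2)\},$$
where $\rho$ runs over the uncentered sample partial correlations of two columns of $\mathbf X$ given any set of other columns. Under A2, $\tau_X=0$.

**Theorem 3.1.** *Suppose that* A1 *holds and $k\le n^{1/3}$. Let* IC *be* AIC, CAIC, MAIC *or* HAIC. *There are constants $K_0$ and $C$, depending only on $c_0$, such that the following hold for every nonrandom $\tau\ge\tau_X+K_0/n$.*

(1) *For all data, every $F_d$ is submodular, and any model returned by the algorithm is a global minimizer of* IC.

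(2) *Under* (1.1),
$$\sup_{\boldsymbol\Theta,\boldsymbol\Sigma}P(\text{the algorithm reports failure})\le C\tau k^{3/2}n^{1/2}.$$

The algorithm costs $k+1$ submodular minimizations and never returns a wrong answer. No sparsity, signal strength or consistency condition is required. The following choice of $\tau$ avoids the constant $K_0$.

**Corollary 3.2.** *Suppose that* (1.1) *and* A1 *hold, $k=o(n^{1/3})$ and $\tau_X=o\{(nk)^{-3/4}\}$. With $\tau=(nk)^{-3/4}$, the algorithm returns the best subset with probability tending to* 1, *uniformly in $\boldsymbol\Theta$ and $\boldsymbol\Sigma$. The condition on $\tau_X$ holds if $\tau_X=O(1/n)$. It holds in probability if $\mathbf X$ has independent standard normal entries and $k=o\{n^{1/3}(\log n)^{-4/3}\}$.*

Exact arithmetic is not essential. Suppose that $f$ is evaluated with error at most $\delta\le\tau$, and that $5\tau$ is used in place of $\tau$. Then (2) remains valid, and a returned model is within $2n\delta$ of the minimum of IC (see Section B.2).

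## 4. Hardness of CAIC, MAIC and HAIC

In this section $c\in(0,1)$ and $\gamma$ are fixed rational numbers, and
$$n=\lceil k^{1/\gamma}\rceil,\qquad p=\lfloor cn\rfloor,\qquad \mathbf X=(\mathbf I_k,\mathbf O)'.\tag{4.1}$$
Any orthogonal design is brought to this form by rotating the rows and rescaling the columns. This changes neither the criteria nor the error distribution. An algorithm is now a Turing machine which reads binary digits of the entries of $\mathbf Y$.

**Theorem 4.1.** *Assume* (4.1), *and let* IC *be* CAIC, MAIC *or* HAIC.

(1) *Let $0<\gamma<1/3$. If a deterministic polynomial-time algorithm minimizes* IC *for all rational data and all large $k$, then* P = NP.

(2) *Let $1/3<\gamma<1/2$ and $\eta>0$. There is a constant $K_1$, depending only on $c$, with the following property. Suppose that a randomized polynomial-time algorithm returns $\hat j$ such that*
$$P\Big\{\mathrm{IC}(\hat j)\le\min_j\mathrm{IC}(j)+k^{2-\eta}\Big\}\ge\frac12$$
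*for all large $k$ and every model* (1.1) *with $\boldsymbol\Sigma=\mathbf I_p$ and $\|\boldsymbol\Theta\boldsymbol\Theta'/n\|\le K_1$. Then* NP = RP.

Here $\|\cdot\|$ is the spectral norm, so the noncentrality in (2) is $O(n)$, the order considered by FSY. The hard instances lie near the boundary of their consistency condition A5.

If NP $\ne$ RP, part (1) shows that Theorem 3.1 needs the randomness of the errors. Under the same hypothesis, part (2) shows that the exponent $1/3$ in Corollary 3.2 and the exponent 2 in Theorem 2.1 (3) are both sharp. We do not settle the case where $k$ is exactly of order $n^{1/3}$.

The exponent has a simple interpretation. The nonlinear part of the bias correction has size $k^2$, while the sampling fluctuation of a criterion difference involving $k$ variables has size $(nk)^{1/2}$. These agree when $k=n^{1/3}$.

## Appendix

From now on $c$ denotes the exact ratio $p/n$, and $\bar c=1-c$. The constant $C$ and the implied constants are uniform in $D$ and in the data. We use standard chi-square tail bounds, bounds for the extreme singular values of Gaussian matrices, and Gaussian concentration for Lipschitz functions (see Vershynin, 2018).

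## A. Preliminary Lemmas

The first lemma is a special case of a result of Topkis (1978).

**Lemma A.1.** *Let $F$ and $\tilde F$ be submodular, and let $\tilde F-F$ be nondecreasing under inclusion. Then the smallest minimizer $\tilde D$ of $\tilde F$ is contained in every minimizer $D$ of $F$.*

*Proof.* We have $F(D\cap\tilde D)\le F(\tilde D)+F(D)-F(D\cup\tilde D)\le F(\tilde D)$. Hence $\tilde F(D\cap\tilde D)\le\tilde F(\tilde D)$, which forces $D\cap\tilde D=\tilde D$. ∎

**Lemma A.2.** *For $i\notin D$,*
$$0\le\nabla_it_1\le1/\lambda_{\min}(\mathbf A)\le1,\qquad 0\le\nabla_it_2\le1.$$
*For distinct $i,i'\notin D$ there is $\rho\in(-1,1)$ such that*
$$\nabla_i\nabla_{i'}\log|\mathbf A_D|\le\tau_X-\rho^2,\qquad|\nabla_i\nabla_{i'}t_1|\le4|\rho|.$$

*Proof.* The bound for $t_2$ follows from interlacing of eigenvalues and $\mathbf A\ge\mathbf I_k$.

Consider the inner product $\boldsymbol x'\mathbf A\boldsymbol y$. The trace $t_1(D)$ is the sum of the squared Euclidean lengths of any $\mathbf A$-orthonormal basis of $\mathcal V_D$. Let $\boldsymbol u_1\in\mathcal V_{D\cup\{i\}}$ and $\boldsymbol u_2\in\mathcal V_{D\cup\{i'\}}$ be $\mathbf A$-unit vectors that are $\mathbf A$-orthogonal to $\mathcal V_D$, and put $\rho=\boldsymbol u_1'\mathbf A\boldsymbol u_2$. Then $\nabla_it_1=\|\boldsymbol u_1\|^2\le1/\lambda_{\min}(\mathbf A)$, and
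$$\nabla_i\nabla_{i'}t_1=\frac{\|\boldsymbol u_2-\rho\boldsymbol u_1\|^2}{1-\rho^2}-\|\boldsymbol u_2\|^2=\frac{\rho^2(\|\boldsymbol u_1\|^2+\|\boldsymbol u_2\|^2)-2\rho\,\boldsymbol u_1'\boldsymbol u_2}{1-\rho^2}.$$
Its modulus is at most $4|\rho|$ if $|\rho|\le1/2$. It is always at most 1, being a difference of two numbers in $[0,1]$, and this covers $|\rho|>1/2$.

Finally, $|\mathbf A_D|$ is the ratio of two Gram determinants of the columns of $\mathbf G^{1/2}$ indexed by $D$. The numerator uses the $\mathbf A$-inner product and the denominator the Euclidean one. The second differences of their logarithms are $\log(1-\rho^2)$ and $\log(1-\rho_X^2)$, where $\rho_X$ is the $(i,i')$ correlation in the Schur complement
$$\mathbf G_{jj}-\mathbf G_{jD}\mathbf G_{DD}^{-1}\mathbf G_{Dj}=(\mathbf X_j'\mathbf X_j)^{-1}.$$
Up to sign, $\rho_X$ is the partial correlation of columns $i$ and $i'$ given the rest of $j$. Thus $-\log(1-\rho_X^2)\le\tau_X$. ∎

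**Lemma A.3.** *Assume* A1 *and $k\le\sqrt n$, and put $v=r-t_1/\bar c$. For* CAIC, MAIC *and* HAIC,
$$g'(0)=-\frac{c(2-c)}{\bar c^2}+O(k/n),\qquad g''(x)=\frac{2c(2-c)}{\bar c^3n}+O(k/n^2)\quad(0\le x\le k),\tag{A.1}$$
$$R=-2w_1(k-r)v-w_2v^2+w_3r+w_4t_1+w_5t_2+O(k^3/n).\tag{A.2}$$
*The $w_l$ are bounded, depend only on $c$ and the criterion, and satisfy $0\le w_2\le w_1$. For fixed $r$, $R$ is a polynomial in $(t_1,t_2)$ whose partial derivatives are $O(k)$ on $[0,k]^2$.*

*Proof.* Differentiating (2.2) gives (A.1). For CAIC all $w_l$ vanish.

For MAIC, with $b=1+r/m$,
$$\mathrm{tr}(\mathbf L_j-\mathbf I_p)=pr/m+b(t_1-r)=-\bar cv+O(k^2/n),$$
$$\mathrm{tr}(\mathbf L_j-\mathbf I_p)^2=(p-r)(r/m)^2+b^2t_2-2bt_1+r=t_2-2t_1+r+O(k^2/n).$$
This gives $(w_1,w_2)=(\bar c,\bar c^2)$.

For HAIC, $a_1=\bar c+O(k/n)$ and $a_2=\bar c^2+O(k/n)$. Substituting $t_1/\bar c=r-v$ gives
$$R=\bar c^{-1}\{-2(k-r)v-v^2+r-2v-t_2/\bar c^2\}+O(k^3/n),$$
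so $w_1=w_2=1/\bar c$. The last assertion follows from the exact formulas. ∎

The next result is Lemma A.3 of FSY, who attribute it essentially to Wakaki, Fujikoshi and Ulyanov (2002).

**Lemma A.4.** *Let $\mathbf Z:l\times p$ have independent normal entries of variance* 1, *and let $\mathbf S\sim\mathrm W_p(m,\mathbf I_p)$ be independent of $\mathbf Z$, where $l\le p\le m$. Put $\mathbf B=\mathbf Z\mathbf Z'$. Then*
$$\mathbf Z\mathbf S^{-1}\mathbf Z'=\mathbf B^{1/2}\mathbf W^{-1}\mathbf B^{1/2},$$
*where $\mathbf W\sim\mathrm W_l(m-p+l,\mathbf I_l)$ is independent of $\mathbf B$.*

**Lemma A.5.** *Let $\mathbf T\sim\mathrm W_r(N,\mathbf I_r;\boldsymbol\Omega)$, where $N\asymp n$, $\|\boldsymbol\Omega\|=O(n)$ and $1\le r\le\sqrt n$. Put $\boldsymbol\Lambda=N\mathbf I_r+\boldsymbol\Omega$. For $z\ge1$ and large $n$, with probability at least $1-2e^{-z}-e^{-n/C}$,*
$$\log|\mathbf T|=\log|\boldsymbol\Lambda|-\frac N2(\mathrm{tr}\boldsymbol\Lambda^{-1})^2-\mathrm{tr}\boldsymbol\Lambda^{-1}\,\mathrm{tr}\boldsymbol\Lambda^{-1}\boldsymbol\Omega+O\big(\sqrt{zr/n}+r^{5/2}n^{-3/2}\big).$$

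*Proof.* Write $\mathbf T=(\boldsymbol\mu+\boldsymbol\Xi)'(\boldsymbol\mu+\boldsymbol\Xi)$, where $\boldsymbol\mu'\boldsymbol\mu=\boldsymbol\Omega$ and $\boldsymbol\Xi:N\times r$ is standard normal. Put $\mathbf E=\boldsymbol\Lambda^{-1/2}\mathbf T\boldsymbol\Lambda^{-1/2}-\mathbf I_r$. Since
$$\|\mathbf E\|\le C(\|\boldsymbol\Xi'\boldsymbol\Xi-N\mathbf I_r\|+\|\boldsymbol\mu'\boldsymbol\Xi\|)/n,$$
the singular value bounds give $\mathrm E\|\mathbf E\|^3=O\{(r/n)^{3/2}\}$ and $P(\|\mathbf E\|>1/2)\le e^{-n/C}$. The second moments of a noncentral Wishart matrix give
$$\mathrm E\,\mathrm{tr}\mathbf E^2=N(\mathrm{tr}\boldsymbol\Lambda^{-1})^2+2\,\mathrm{tr}\boldsymbol\Lambda^{-1}\mathrm{tr}\boldsymbol\Lambda^{-1}\boldsymbol\Omega+N\,\mathrm{tr}\boldsymbol\Lambda^{-2}+2\,\mathrm{tr}\boldsymbol\Lambda^{-2}\boldsymbol\Omega.$$
The last two terms are $O(r/n)$.

Let $\phi(x)$ be the logarithm of the point of $[1/2,3/2]$ nearest to $x$. Then $|\phi(1+x)-x+x^2/2|\le C|x|^3$ for all $x\ge-1$. As $\mathbf E$ has mean zero,
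$$\mathrm E\,\mathrm{tr}\,\phi(\mathbf I_r+\mathbf E)=-\tfrac12\mathrm E\,\mathrm{tr}\mathbf E^2+O(r^{5/2}n^{-3/2}).$$
The map $y\mapsto\phi(y^2)$ is Lipschitz, and the vector of singular values of a matrix is 1-Lipschitz in the Frobenius norm. Hence $\mathrm{tr}\,\phi(\mathbf I_r+\mathbf E)$ is an $O(\sqrt{r/n})$-Lipschitz function of $\boldsymbol\Xi$. It equals $\log|\mathbf T|-\log|\boldsymbol\Lambda|$ when $\|\mathbf E\|\le1/2$. Gaussian concentration completes the proof. ∎

## B. Proofs of Theorems

### B.1. Proof of Theorem 2.1

Under A2, $\mathrm C_p(j)-\mathrm C_p(\omega)=\sum_{i\in D}(mh_{ii}-2p)$. The same holds for MC$_p$ with $m-p-1$ in place of $m$. This proves (1).

Lemma A.2 with $\tau_X=0$ shows that $\log|\mathbf A_D|$ is submodular. Adding a multiple of $r$ preserves this, which proves (2).

By Lemma A.3, $f$ differs by $O(k^2/n)$ from the submodular function $\log|\mathbf A_D|+g'(0)r$. Minimizing the latter proves (3). ∎

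### B.2. Proof of Theorem 3.1

(1) By Lemma A.2, the functions $r,t_1,t_2,v$ are $O(k)$ and have bounded first differences. For any two such functions,
$$\nabla_i\nabla_{i'}(\varphi\psi)=\varphi\,\nabla_i\nabla_{i'}\psi+\psi\,\nabla_i\nabla_{i'}\varphi+O(1).$$
The remainder in (A.2) is $O(1)$, because $k^3\le n$. With $\rho$ as in Lemma A.2, it follows that $|\nabla_i\nabla_{i'}R|\le C(1+k|\rho|)$. Using (A.1) and maximizing over $\rho$,
$$\nabla_i\nabla_{i'}f\le\tau_X-\rho^2+\frac{Ck|\rho|}n+\frac Cn\le\tau_X+\frac{C^2k^2}{4n^2}+\frac Cn\le\tau_X+\frac{K_0}n .$$
The second differences of $(|D|-d)^2/2$ equal 1, so $F_d$ is submodular. If $|D_d|=d$, then for every $D$,
$$f(D_d)=F_d(D_d)\le F_d(D)\le f(D).$$

(2) We show that failure confines the overall scale of $\mathbf H$ to a small set.

By invariance we may take $\boldsymbol\Sigma=\mathbf I_p$. Lemma A.4 gives $\mathbf H=\mathbf B^{1/2}\mathbf W^{-1}\mathbf B^{1/2}$ with $\mathbf W\sim\mathrm W_k(n-p,\mathbf I_k)$. Put $\nu=k(n-p)$. Then $\mathrm{tr}\mathbf W\sim\chi^2_\nu$ is independent of $(\mathbf B,\mathbf W/\mathrm{tr}\mathbf W)$. Therefore
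$$\mathbf H=e^\zeta\mathbf H_0,\qquad\zeta=-\log(\mathrm{tr}\mathbf W/\nu),$$
with $\zeta$ independent of $\mathbf H_0$. The density of $\zeta$ is at most $(\nu/2)^{\nu/2}e^{-\nu/2}/\Gamma(\nu/2)\le\sqrt\nu$, by Stirling's inequality.

Choose an orthogonal projection $\boldsymbol\Pi$ of rank $p-k$ with $(\mathrm E\mathbf Z)\boldsymbol\Pi=\mathbf O$. Then
$$\mathbf B\ge\mathbf Z\boldsymbol\Pi\mathbf Z'\sim\mathrm W_k(p-k,\mathbf I_k),\qquad\lambda_{\min}(\mathbf H)\ge\lambda_{\min}(\mathbf B)/\|\mathbf S\|.$$
Hence there is $h=h(c_0)>0$ such that $|\zeta|\le1$ and $\lambda_{\min}(\mathbf H_0)\ge h$ with probability at least $1-e^{-n/C}$, whatever $\boldsymbol\Theta$ is.

Fix such an $\mathbf H_0$. Let $f_z$, $F_{d,z}$ and $D_{d,z}$ be computed from $\mathbf A=\mathbf I_k+e^z\mathbf H_0$. We have $\partial_z\log|\mathbf A_D|=r-t_1$ and $|\partial_zt_l|\le2k$, so $\partial_zR=O(k^2)$ by Lemma A.3. For $z\ge-1$, Lemma A.2 now gives
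$$\partial_z\nabla_if_z(D)\ge1-\frac1{1+h/e}-\frac{Ck^2}n\ge\beta,\tag{B.1}$$
where $\beta>0$ depends only on $c_0$.

Suppose that the algorithm fails at $z$. Then $|D_{0,z}|>0$, $|D_{k,z}|<k$, and $|D_{d,z}|-d$ never vanishes. So for some $d\in\{0,\dots,k-1\}$,
$$|D_{d,z}|\ge d+1,\qquad|D_{d+1,z}|\le d.\tag{B.2}$$
Suppose that (B.2) holds, with the same $d$, at $z\ge-1$ and at $z'\ge z+\tau/\beta$. By (B.1), the function
$$F_{d,z'}(D)-F_{d+1,z}(D)=f_{z'}(D)-f_z(D)-\tau|D|+\text{const}$$
is nondecreasing in $D$. Lemma A.1 gives $d+1\le|D_{d,z'}|\le|D_{d+1,z}|\le d$, a contradiction.

The failing values $z\ge-1$ are therefore covered by $k$ intervals of length $\tau/\beta$, and
$$P(\text{failure})\le\sqrt{kn}\,k\tau/\beta+e^{-n/C}.$$
The last term is absorbed because $\tau\ge K_0/n$. ∎

For the remark on rounding, errors of size $\delta\le\tau$ change the second differences of $f$, and the first differences of $f_{z'}-f_z$, by at most $4\tau$. The same proof applies with $5\tau$ in the algorithm and intervals of length $9\tau/\beta$.

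### B.3. Proof of Corollary 3.2

Since $n\tau=(n/k^3)^{1/4}\to\infty$, Theorem 3.1 applies for large $n$. It bounds the failure probability by $C(k^3/n)^{1/4}$. The same limit shows that $\tau_X=O(1/n)$ is sufficient.

Now normalize the columns of $\mathbf X$, and let $\mu$ be the largest absolute inner product of two distinct columns. If $k\mu\le1/4$, the Gram matrix is at least $\mathbf I_k/2$. Its Schur complements then have diagonal entries at least $1/2$, and off-diagonal entries of modulus at most $\mu+2k\mu^2\le2\mu$. Thus $\tau_X=O(\mu^2)$. For a standard normal design, $\mu^2\le C(\log n)/n$ with probability tending to 1, which gives the last assertion. ∎

### B.4. Proof of Theorem 4.1 (2)

We reduce from the NP-complete problem of deciding whether a graph on $q$ vertices has a clique of size $s$. Adding isolated vertices, we may assume that $q$ is large. Let $\mathbf M$ be the adjacency matrix, and $e(U)$ the number of edges inside a vertex set $U$.

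**Step 1: The model.** Put $k=q^J$ and $L=k/q$. As $\gamma>1/3$, we can fix the integer $J$ so large that
$$q^7\big(n^{1/2}k^{-3/2}+\sqrt{k/n}+k^{-1}+k^{-\eta}\big)\to0.\tag{B.3}$$
As $\gamma<1/2$, we also have $k/\sqrt n\to0$.

Divide $\omega$ into $q$ blocks of size $L$, one for each vertex. Let the columns of $\mathbf V:k\times q$ be the block indicators divided by $\sqrt L$. Put
$$\varepsilon=\frac{L}{q^2\sqrt n},\qquad\kappa=\frac{c(2-c)}{\bar c^2}+\log\bar c>0.$$
This $\kappa$ is the constant in condition A5 of FSY. For $\lambda\in[1,2e^\kappa]$, define
$$\mathbf I_k+\boldsymbol\Delta=\lambda\{\mathbf I_k+\mathbf V(\mathbf I_q+\varepsilon\mathbf M)\mathbf V'\},\qquad\boldsymbol\Theta=\sqrt n\,(\boldsymbol\Delta^{1/2},\mathbf O).$$
Since $\varepsilon q\to0$, we have $\boldsymbol\Delta\ge\mathbf O$ and $\|\boldsymbol\Delta\|\le6e^\kappa\le K_1$.

Put $\bar{\mathbf A}=(\mathbf I_k+\boldsymbol\Delta)/\bar c$ and $\mathbf E=\mathbf A-\bar{\mathbf A}$. For a fixed unit vector $\boldsymbol x$, Lemma A.4 shows that $\boldsymbol x'\mathbf H\boldsymbol x$ is distributed as $\chi^2_p(n\boldsymbol x'\boldsymbol\Delta\boldsymbol x)/\chi^2_{m-p+1}$. Hence
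$$P\big(|\boldsymbol x'\mathbf E\boldsymbol x|>C\sqrt{z/n}\big)\le4e^{-z}\qquad(1\le z\le n/C).$$
Apply this to the coordinate vectors and to a $1/4$-net of the unit sphere with at most $9^k$ points. With probability tending to 1,
$$\|\mathbf E\|\le C\sqrt{k/n},\qquad\max_i|E_{ii}|\le C\sqrt{q/n}.\tag{B.4}$$

**Step 2: Unions of blocks.** Let $D$ be the union of the blocks in $U$, so that $r=L|U|$. By Lemma A.4, $|\mathbf A_D|=|\mathbf W+\mathbf B|/|\mathbf W|$, where
$$\mathbf W\sim\mathrm W_r(m-p+r,\mathbf I_r),\qquad\mathbf W+\mathbf B\sim\mathrm W_r(m+r,\mathbf I_r;n\boldsymbol\Delta_D).$$
All but at most $q$ eigenvalues of $\mathbf I_r+\boldsymbol\Delta_D$ equal $\lambda$, and the others are bounded. Apply Lemma A.5 with $z=q$ and take a union bound over the $2^q$ sets $U$. With probability tending to 1, for all $U$,
$$\log|\mathbf W+\mathbf B|=r\log n+\log|\mathbf I_r+\boldsymbol\Delta_D|-\frac{r(k-r)}{n\lambda}-\frac{(2\lambda-1)r^2}{2n\lambda^2}+O(\delta_n),$$
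$$\log|\mathbf W|=r\log(n\bar c)-\frac{r(k-r)}{n\bar c}-\frac{r^2}{2n\bar c}+O(\delta_n),$$
where
$$\delta_n=\sqrt{qk/n}+k^{5/2}n^{-3/2}+qk/n.$$
Since $\varepsilon^2=k^2/(q^6n)$, (B.3) gives $\delta_n=o(\varepsilon^2)$.

Next, $\mathrm{tr}\mathbf M_U=0$, $\mathrm{tr}\mathbf M_U^2=2e(U)$ and $\varepsilon q^3=k/\sqrt n\to0$. Thus
$$\log|\mathbf I_r+\boldsymbol\Delta_D|=r\log\lambda+\log|2\mathbf I+\varepsilon\mathbf M_U|=r\log\lambda+|U|\log2-\tfrac14\varepsilon^2e(U)+o(\varepsilon^2).$$
Put $y=1-1/\lambda\in[0,1)$. By (B.4), $v=yr+O(q+k^{3/2}n^{-1/2})$, so (A.2) gives
$$R/n=\{-2w_1y(k-r)r-w_2y^2r^2\}/n+O(\delta_n).$$
Combining these expansions with (A.1), we obtain
$$f(D)=\alpha(\lambda)r+\frac{\chi(\lambda)}{2n}r^2-\frac{\varepsilon^2}4e(U)+o(\varepsilon^2),\tag{B.5}$$
where
$$\alpha(\lambda)=\log\frac\lambda{\bar c}+\frac{\log2}L+g'(0)+\frac kn\Big(\frac1{\bar c}-\frac1\lambda-2w_1y\Big),$$
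$$\chi(\lambda)=\frac1{\lambda^2}-\frac1{\bar c}+\frac{2c(2-c)}{\bar c^3}+4w_1y-2w_2y^2.$$

**Step 3: The choice of $\lambda$.** On $[1,2e^\kappa]$, the function $\alpha(\lambda)+\chi(\lambda)Ls/n$ has bounded derivative and equals
$$\log\lambda-\kappa+(\log2)/L+O(k/n).$$
It changes sign, so it is $O(n^{-3})$ at some point of a grid of mesh $n^{-3}$. Fix this point. It satisfies
$$\log\lambda=\kappa-(\log2)/L+O(k/n).\tag{B.6}$$

We check that $\chi(\lambda)$ is positive. We have $4w_1y-2w_2y^2\ge0$ and
$$e^{-2\kappa}\ge1-2\kappa\ge1+2c-2c(2-c)/\bar c^2.$$
Therefore
$$\chi(\lambda)\ge c-\frac{c^2}{\bar c}+\frac{2c^2(2-c)}{\bar c^3}-o(1)\ge c-o(1).$$
Since $L^2/n=q^4\varepsilon^2$, (B.5) becomes
$$f(D)=\text{const}+\varepsilon^2\Big\{\frac{\chi(\lambda)q^4}2(|U|-s)^2-\frac{e(U)}4+o(1)\Big\}.\tag{B.7}$$
Here $e(U)\le q^2/2$. Consequently, if the graph has an $s$-clique, the value of $f$ at any union of blocks that is not an $s$-clique exceeds $\min f$ by at least $\varepsilon^2/5$.

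**Step 4: Rounding to blocks.** For arbitrary $D$, let $\pi_b$ be the fraction of block $b$ contained in $D$. We show that, under (B.4), emptying the blocks with $\pi_b\le1/2$ and filling the others does not increase $f$.

Let $i\notin D$ belong to block $b$. The ratio $|\mathbf A_{D\cup\{i\}}|/|\mathbf A_D|$ is the minimum of $\boldsymbol x'\mathbf A\boldsymbol x$ over vectors supported on $D\cup\{i\}$ with $x_i=1$. Let $\bar{\boldsymbol x}$ be the corresponding minimizer for $\bar{\mathbf A}$. Its restriction to $D$ is $-\bar{\mathbf A}_D^{-1}\bar{\mathbf A}_{Di}$, which has norm $O(L^{-1/2})$.

For $\boldsymbol u$ supported on $D$ we have $\boldsymbol u'\bar{\mathbf A}\bar{\boldsymbol x}=0$, and hence
$$(\bar{\boldsymbol x}+\boldsymbol u)'\mathbf A(\bar{\boldsymbol x}+\boldsymbol u)=\bar{\boldsymbol x}'\bar{\mathbf A}\bar{\boldsymbol x}+\bar{\boldsymbol x}'\mathbf E\bar{\boldsymbol x}+2\boldsymbol u'\mathbf E\bar{\boldsymbol x}+\boldsymbol u'\mathbf A\boldsymbol u.$$
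As $\mathbf A\ge\mathbf I_k$, the two minima differ by
$$O\big(|E_{ii}|+L^{-1/2}\|\mathbf E\|+\|\mathbf E\|^2\big)=O(\sqrt{q/n})=o(1/L).$$
Both are at least 1, so their logarithms also differ by $o(1/L)$.

With $\mathbf N=\mathrm{diag}(\pi_1,\dots,\pi_q)$,
$$|\bar{\mathbf A}_D|=(\lambda/\bar c)^r\,|\mathbf I_q+(\mathbf I_q+\varepsilon\mathbf M)\mathbf N|.$$
The logarithmic derivative of the last determinant with respect to $\pi_b$ is
$$\big[\{(\mathbf I_q+\varepsilon\mathbf M)^{-1}+\mathbf N\}^{-1}\big]_{bb}=(1+\pi_b)^{-1}+O(\varepsilon q).$$
Lemmas A.2 and A.3 give $\nabla_i(g+R/n)=-c(2-c)/\bar c^2+O(k/n)$, and $k/n=o(1/L)$. Together with (B.6), this yields, uniformly in $D$ and $i$,
$$\nabla_if(D)=\psi(\pi_b+1/L)-\psi(\pi_b)+o(1/L),\qquad\psi(x)=\log(1+x)-x\log2.$$
The function $\psi$ is strictly concave and vanishes at 0 and 1. Hence $\psi(x)\ge2\psi(1/2)\min(x,1-x)$, with $\psi(1/2)>0$. Summing the increments, rounding block $b$ changes $f$ by
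$$-\psi(\pi_b)+o(1)\min(\pi_b,1-\pi_b)\le0.$$
Rounding the blocks one after another proves the claim.

**Step 5: The reduction.** For each of the $O(n^3)$ grid values of $\lambda$, generate $\mathbf Y$ from the model of Step 1 and run the assumed algorithm. Round its deleted set to a union of blocks, and check whether the corresponding vertices form an $s$-clique. The algorithm reads polynomially many digits, and these can be sampled in polynomial time with total variation error $o(1)$.

If there is no $s$-clique, the check never succeeds. Suppose that there is one, and consider the grid point of Step 3. With probability at least $1/2-o(1)$, the events of Steps 1 and 2 hold and the output has $f$-value within $k^{2-\eta}/n$ of the minimum. This tolerance is $o(\varepsilon^2)$ by (B.3). By Step 4 and (B.7), the rounded output is then an $s$-clique. Thus the clique problem belongs to RP, and NP = RP. ∎

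### B.5. Proof of Theorem 4.1 (1)

Without noise, blocks are unnecessary. Take a graph on $k$ vertices, put $\varepsilon=k^{-2}n^{-1/2}$, and let
$$\mathbf A=(\lambda/\bar c)(\mathbf I_k+\varepsilon\mathbf M),\qquad1\le\lambda\le2e^\kappa.$$
Since $\mathrm{tr}\mathbf M_D=0$,
$$\log|\mathbf A_D|=r\log(\lambda/\bar c)-\varepsilon^2e(D)+O(\varepsilon^3k^3),\qquad t_l=r(\bar c/\lambda)^l+O(\varepsilon^2k^2).$$
Let $\Phi_\lambda(r)$ be the value of $f(D)$ when $\varepsilon$ is replaced by 0. It depends on $D$ only through $r$. The last assertion of Lemma A.3 and $k^3=o(n)$ give
$$f(D)=\Phi_\lambda(r)-\varepsilon^2e(D)+o(\varepsilon^2).\tag{B.8}$$

By (A.1) and (A.2), with $y=1-1/\lambda$,
$$\Phi_\lambda(r)=\alpha_0(\lambda)r+\frac{\chi_0(\lambda)}{2n}r^2+o(1/n),\qquad\chi_0(\lambda)=\frac{2c(2-c)}{\bar c^3}+4w_1y-2w_2y^2\ge c,$$
where $\alpha_0(\lambda)=\log\lambda-\kappa+O(k/n)$ has bounded derivative. As in Step 3, at some point of a grid of mesh $n^{-3}$,
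$$\Phi_\lambda(r)=\text{const}+\chi_0(\lambda)(r-s)^2/(2n)+o(1/n).$$
Since $\varepsilon^2e(D)=o(1/n)$, every minimizer of $f$ has size $s$. By (B.8), it maximizes $e(D)$ among the sets of that size.

To realize $\mathbf A$, let the first $k$ rows of $\mathbf Y$ be $((\mathbf A-\mathbf I_k)^{1/2},\mathbf O)$, the next $p$ rows be $\mathbf I_p$, and the remaining rows be zero. Rounding the entries to within $2^{-n}$ gives rational data and changes $f$ by $o(\varepsilon^2)$. Running the assumed algorithm at every grid point therefore decides the clique problem in polynomial time. ∎
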